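# Anticipated market share exchange benefits travelers in collaborative price setting under logit demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In the transport choice game of Schlicher and Lurkin, operators facing multinomial logit demand set prices jointly while keeping their total market share at a given baseline. We ask which baseline they choose when they see the collaboration coming. Under the market share exchange rule, this game has a unique pure equilibrium. Unless the operators are equally efficient, traveler surplus exceeds its competitive level and increases strictly with the weight of the collaboration period. When only that period counts, the joint profit of such operators is lower than under competition, total welfare is higher, and travelers do better than under the Shapley value. Next, we consider all covariant, twice differentiable rules that select core allocations. If there are at least three unequal operators, both periods count, and the total market share is small, then every such rule benefits travelers and lowers joint profit. With two operators, such a rule can harm travelers.*

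**Keywords:** game theory, choice-based pricing, core, allocation rules, semicollusion

## 1. Introduction

A price agreement between competitors can be exempted from European antitrust law only if consumers receive a fair share of its benefits. With such exemptions in mind, Schlicher and Lurkin (2021) introduced the transport choice (TC) game. Mobility operators start from given baseline prices and then maximize their joint profit without changing their total market share. The profit is divided by the market share exchange (MSE) rule, under which operators that gain share pay those that lose it. This rule always selects a core allocation.

Under logit demand, traveler surplus depends only on the total market share. For a given baseline, the collaboration therefore leaves travelers exactly as well off as before. Any benefit or harm to them must come through the baseline. The operators set that baseline themselves, and they have two opposing reasons to distort it. High baseline prices lock in a high common markup. Low baseline prices give an operator more share to sell to its partners.

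We therefore ask: *which baseline do operators choose when they anticipate the collaboration, and who gains?* We let them set prices independently in a baseline period and collaborate in a second period. Our results concern pure equilibria, and the strict comparisons assume that the operators are not all equally efficient.

Under the MSE rule the equilibrium is unique, and traveler surplus rises with the weight of the second period. When only that period counts, the total share and joint profit are those of price competition between *equally efficient* operators. The cartel then earns less than its members would have earned by competing, while total welfare is higher. These statements hold for every number of operators and all demand and cost parameters.

We then ask how much of this is due to the rule. When only the collaboration counts, the Shapley value is always worse for travelers than the MSE rule. With at least three operators, every smooth covariant rule that selects core allocations agrees with the MSE rule to second order around equal markups. When both periods count and the total share is small, all these rules thus benefit travelers. In that regime, a requirement meant to protect groups of operators also protects their customers. With two operators this conclusion fails.

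Section 2 discusses earlier work and Section 3 recalls the TC game. Section 4 defines the anticipation game, which Section 5 solves for the MSE rule. Section 6 treats other rules, Section 7 adds a payment to society, and Section 8 concludes. We outline the main proofs in the text and give all proofs in Appendix A.

## 2. Related literature

### 2.1. Choice-based pricing

Price competition under multinomial logit demand has a unique equilibrium (see Gallego et al., 2006). Nocke and Schutz (2018) analyze it as an aggregative game, solving each firm's first-order condition for a fixed market aggregate. We use this method for Theorem 1. Nocke and Schutz (2025) relate market power to the Herfindahl index by expanding around small market shares, and we use an expansion of that kind in Section 6.

### 2.2. Non-cooperative game theory

Closest to our question is the literature on semicollusion, in which firms invest independently and collude afterwards. Osborne and Pitchik (1987) show that cartel members hold excess capacity to improve their bargaining position. Matsui (1989) shows that investment in anticipation of a cartel can benefit consumers, and Fershtman and Gandal (1994) show that it can leave firms worse off than competition. Röller and Steen (2006) document the overinvestment in a legal cartel. A similar incentive arises when emission permits are allocated on the basis of past activity (Böhringer and Lange, 2005).

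The possibility that an anticipated cartel helps consumers and hurts its members is thus known. We show that in the TC game, when only the collaboration counts, both happen in *every* asymmetric market, and total welfare rises too. The mechanism involves no investment, and the effect disappears for identical firms.

### 2.3. Cooperative game theory

Strategic choices made before a cooperative division go back to Nash (1953). Hart and Moore (1990) combine such choices with the Shapley value, and Brandenburger and Stuart (2007) combine them with the core. Our model follows this pattern. The MSE rule itself can be read as a competitive payoff of a market game (Shapley and Shubik, 1969).

Schlicher and Lurkin (2021) allow any baseline and single out the competitive one, which describes operators who do not foresee the agreement. We know of no earlier work in which the baseline of the TC game is chosen with the agreement in mind.

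## 3. Preliminaries on discrete choice and the TC game

### 3.1. Discrete choice

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of operators. Operator $i$ has utility constant $\alpha_i$, unit cost $c_i$ and price $p_i\in\mathbb R$. The price sensitivity is $\beta>0$. Except in the examples, we measure money in units of $1/\beta$. We write $x(M)=\sum_{i\in M}x_i$ and put
$$a_i=e^{\alpha_i-\beta p_i},\qquad b_i=e^{\alpha_i-\beta c_i},\qquad A=a(N),\qquad B=b(N).$$
Choosing a price is the same as choosing $a_i>0$. The market share of operator $i$ is $s_i=a_i/(1+A)$, and the total share is $S=s(N)$.

We call $\sigma_i=a_i/A$ the *relative share* of operator $i$ and $w_i=b_i/B$ its *relative efficiency*. The operators are *asymmetric* if the $w_i$ are not all equal. Price vectors correspond one-to-one to pairs $(S,\sigma)$ with $0<S<1$ and $\sigma$ in the open simplex.

For a non-empty coalition $M$, let $m_M=\ln\big(b(M)/a(M)\big)$. Then $m_i:=m_{\{i\}}=\beta(p_i-c_i)$ is the markup of operator $i$. Writing $m=m_N$, we have
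$$m=m(S)=\ln\frac{B(1-S)}{S},\qquad m_i=m+\ln\frac{w_i}{\sigma_i}.$$
Traveler surplus is given by the log-sum formula $\ln(1+A)=-\ln(1-S)$ (Small and Rosen, 1981).

### 3.2. The TC game

Given baseline prices, $v(M)$ is the largest profit that coalition $M$ can earn while keeping its total share fixed, when the other operators keep their prices. An *allocation rule* $f$ divides $v(N)$ among the operators. It is *individually rational* if $f_i\ge v(\{i\})$ for all $i$ at every baseline. It is *stable* if it always selects a core allocation, that is, if $f(M)\ge v(M)$ for all $M$ at every baseline.

We use the following results of Schlicher and Lurkin (2021, Theorems 1–3 and Remark 6). The game is superadditive, and
$$v(M)=s(M)\,m_M.$$
The grand coalition gives every operator the markup $m$, so that operator $i$ serves the share $Sw_i$. The MSE rule lets each operator keep the resulting profit and pay $m-1$ per unit of share gained:
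$$MSE_i=s_im+S(w_i-\sigma_i).$$
This rule is stable.

## 4. The anticipation game

The operators first choose baseline prices simultaneously and sell at those prices. They then collaborate and divide the profit by a rule known in advance. Let $\lambda$ be the weight of the collaboration period in the discounted horizon.

**Definition 1.** For a rule $f$ and $\lambda\in[0,1]$, the *anticipation game* $\mathcal G(f,\lambda)$ is the game in which each operator $i$ chooses $p_i\in\mathbb R$ and receives
$$u_i=(1-\lambda)\,v(\{i\})+\lambda f_i.$$
An *equilibrium* is a Nash equilibrium in pure strategies.

Joint profit is $J=u(N)$, and total welfare is $J-\ln(1-S)$. Traveler surplus is the same in both periods. We refer to the case $\lambda=0$ as *competition*.

**Remark 1.** If $f$ is stable, no group wants to leave the agreement after any baseline, so the operators need not commit to it in advance. We assume that no legal ceiling on the baseline share binds.

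**Example 1.** Take the data of Schlicher and Lurkin: $c=(8,4,1)$, $\alpha=(1,0.5,1.5)$ and $\beta=0.36$. The competitive prices are $(10.86,\,6.99,\,5.32)$. An unexpected collaboration from this baseline raises joint profit from $1.84$ to $1.87$ and leaves traveler surplus at $1.70$. $\diamond$

## 5. Anticipating the market share exchange rule

We first describe the equilibrium.

**Theorem 1.** *For every $\lambda\in[0,1]$, the game $\mathcal G(MSE,\lambda)$ has exactly one equilibrium. For $\lambda=1$, it is determined by*
$$\ln\frac{B(1-S)}{S}=\frac{n}{n-S},\qquad \sigma_i=\frac{S+(1-S)(n-S)\,w_i}{n-S+S^2}.\tag{1}$$

The proof solves each first-order condition for fixed $S$. For $\lambda=1$, the efficiencies enter these conditions only through the net trades $w_i-\sigma_i$. These cancel when the conditions are added.

**Remark 2.** The first equation in (1) does not contain $w$. It also describes competition between $n$ operators with $b_i=B/n$. In particular, the collaborative markup is below $n/(n-1)$, however dominant one operator is.

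Let $S_\lambda$ and $J_\lambda$ be the equilibrium total share and joint profit of $\mathcal G(MSE,\lambda)$.

**Theorem 2.** *If the operators are asymmetric, then $S_\lambda$, and hence traveler surplus, is strictly increasing in $\lambda\in[0,1]$. Otherwise the equilibrium does not depend on $\lambda$.*

For a fixed total share, a larger $\lambda$ makes the sellers of share expand and the buyers contract. The proof first shows that every buyer is larger than every seller. It then shows that sellers react more strongly per unit traded, so that the expansion dominates.

**Theorem 3.** *If the operators are asymmetric, then $J_1<J_0$, and total welfare is strictly higher at $\lambda=1$ than under competition.*

By Remark 2, the profit claim compares two competitive markets with the same $B$. The proof shows that the symmetric one has the smaller industry profit.

**Example 2.** Reconsider Example 1 with $\lambda=1$. The equilibrium baseline is $(6.89,\,5.16,\,5.55)$, so operator 1 prices below cost to obtain share that it later sells. Table 1 compares the outcomes. Operators 1 and 2 gain relative to competition, but operator 3 loses more than they gain together. $\diamond$

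| | Total share | Traveler surplus | Joint profit | Total welfare |
|---|---|---|---|---|
| Competition | 0.459 | 1.70 | 1.84 | 3.55 |
| Unexpected collaboration | 0.459 | 1.70 | 1.87 | 3.57 |
| Anticipated collaboration | 0.522 | 2.05 | 1.76 | 3.81 |

*Table 1: Outcomes for the data of Example 1.*

## 6. Other allocation rules

**Proportional division.** Dividing $v(N)$ in proportion to baseline shares gives $f_i=s_im$. For $\lambda=1$, the condition of Lemma 1 in Appendix A reads $m-\sigma_i=S\sigma_im$. Hence $\sigma_i=1/n$ and $m=1/(n-S)$. This outcome is even more competitive than (1), but it is not voluntary. Any operator with $w_i>1/n$ has $m_i>m$ and would leave the agreement.

**The Shapley value.** Let $SV$ denote the Shapley value, and let $H=\sum_iw_i^2$ be the Herfindahl index of the efficiencies. To describe operators with a small total share, we let $B\to0$ with $w$ fixed. Under competition, $m=1+HS+o(S)$ in this limit.

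**Theorem 4.** *The game $\mathcal G(SV,\lambda)$ has an equilibrium for every $\lambda\in[0,1]$.*

*(a) If $\lambda=1$ and the operators are asymmetric, every equilibrium has $S<S_1$.*

*(b) Fix $w$ and $\lambda<1$. Along any sequence of equilibria with $B\to0$, we have $m=1+HS+o(S)$.*

Part (a) says that travelers prefer the MSE rule. Part (b) says that, in small markets, anticipating the Shapley value has no first-order effect on the markup. The main work in (a) is to show that a more efficient operator has both a larger baseline share and a larger payoff. For this we use a correlation inequality for random coalitions.

**Stable rules in general.** The TC game can be written as
$$v(M)=s(M)\,m+S\,g(M),\qquad g(M)=\sigma(M)\ln\frac{w(M)}{\sigma(M)}.$$
The first term is an additive game, which suggests the following class of rules.

**Definition 2.** A rule is *covariant* if $f_i=s_im+S\varphi_i(\sigma,w)$ for some function $\varphi$. It is also *smooth* if $\varphi(\cdot,w)$ is twice continuously differentiable near $\sigma=w$, that is, near equal markups.

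The MSE rule is smooth and covariant, with $\varphi=w-\sigma$. Any solution that commutes with positive rescaling and with the addition of additive games is covariant. Define
$$\kappa_i=1-\lambda+\lambda w_i,\qquad \mu_\lambda=\frac{\sum_i w_i^2/\kappa_i}{\sum_i w_i/\kappa_i},$$
so that $\mu_0=H$ and $\mu_1=1/n$.

**Theorem 5.** *Let $n\ge3$. Fix an asymmetric $w$, a weight $\lambda\in(0,1)$, and a smooth, covariant, stable rule $f$. For all sufficiently small $B$, the game $\mathcal G(f,\lambda)$ has exactly one equilibrium. In it, traveler surplus and total welfare are strictly higher than under competition, and joint profit is strictly lower. Moreover, $\mu_\lambda<H$ and*
$$m=1+\mu_\lambda S+o(S)\qquad\text{as }B\to0.$$

The proof starts from the core inequalities. They confine the payoff of each coalition to its MSE payoff, up to a multiple of the square of its net trade. Payoffs add over the members of a coalition, whereas these squares do not. For $n\ge3$, this forces $f$ to agree with the MSE rule to second order. We then locate all equilibria and expand them in $B$.

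**Remark 3.** Smoothness is a real restriction, and Theorem 5 makes no claim about rules that are not twice differentiable at equal markups. No regularity is needed elsewhere.

The assumption $n\ge3$ cannot be dropped.

**Theorem 6.** *Let $n=2$, $w_1>w_2$ and $\lambda\in(0,1)$. The rule $f_1=v(N)-v(\{2\})$, $f_2=v(\{2\})$ is smooth, covariant and stable. For every $B$, the game $\mathcal G(f,\lambda)$ has an equilibrium, and every equilibrium has $S<S_0$.*

## 7. An extension with payments to society

Schlicher and Lurkin also consider an agreement that returns a fraction $\delta$ of the joint profit to society, so that operator $i$ receives $(1-\delta)MSE_i$. This payment is not individually rational at every baseline. In this section we therefore assume that the operators commit to the agreement before they choose the baseline.

**Theorem 7.** *Let the operators be asymmetric, with payoffs $(1-\lambda)v(\{i\})+\lambda(1-\delta)MSE_i$, where $\lambda\in(0,1]$ and $\delta\in[0,1)$. There is exactly one equilibrium, and its total share exceeds $S_0$. This share is strictly decreasing in $\delta$ if $\lambda<1$, and independent of $\delta$ if $\lambda=1$.*

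The payment weakens the contest for baseline share. When both periods count, it thus lowers traveler surplus measured before the payment is distributed.

## 8. Conclusions

A collaboration at constant market share leaves travelers indifferent once its baseline is fixed. When asymmetric operators anticipate it and use the MSE rule, travelers gain, and they gain more the longer it lasts. If only the collaboration counts, the operators jointly earn less than under competition, although no group of them wishes to withdraw afterwards. The allocation rule should therefore matter to an authority that assesses such an agreement.

Two comparisons remain open. We have proved that the MSE rule lowers joint profit for $\lambda=1$ in all asymmetric markets, and for $0<\lambda<1$ in small asymmetric markets with $n\ge3$. We have not settled the remaining cases. We also do not know whether anticipating the Shapley value can harm travelers relative to competition.

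## Appendix A

Throughout, we write
$$X_i=(1+A)u_i,\qquad V(M)=(1+A)v(M)=a(M)m_M,\qquad K=B/e.$$
The symbol $\partial_i$ denotes the derivative with respect to $a_i$.

**Lemma 1.** *Fix the other operators' choices, and suppose that $\partial_i^2X_i<0$ on an open interval of values of $a_i$. Then $u_i$ is quasi-concave on this interval, and $a_i$ maximizes it there if and only if $\partial_iX_i=u_i$.*

*Proof.* The derivative $\partial_iu_i$ has the sign of $(1+A)\partial_iX_i-X_i$. The derivative of this expression is $(1+A)\partial_i^2X_i<0$. $\square$

### Proof of Theorem 1

**Step 1. The equilibrium conditions.** Here $X_i=(1-\lambda)a_im_i+\lambda\big(a_i(m-1)+Aw_i\big)$. Hence
$$\partial_iX_i=m-1+(1-\lambda)\ln\frac{w_i}{\sigma_i}+\lambda(w_i-\sigma_i),\qquad \partial_i^2X_i=-\frac{1-\lambda}{a_i}-\frac{\lambda(2-\sigma_i)}{A}<0.\tag{2}$$
Apply Lemma 1 and divide $\partial_iX_i-u_i$ by $1-s_i$. The equilibria are exactly the solutions of $\sigma(N)=1$ and
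$$G_i:=m(S)+(1-\lambda)\ln\frac{w_i}{\sigma_i}-\frac{1-\lambda(1-S)(w_i-\sigma_i)}{1-S\sigma_i}=0\qquad(i\in N).\tag{3}$$
Regard $G_i$ as a function of $S\in(0,1)$ and $\sigma_i\in(0,1/S)$. Then
$$D_i:=-\frac{\partial G_i}{\partial\sigma_i}=\frac{1-\lambda}{\sigma_i}+\frac{S+\lambda(1-S)(1-Sw_i)}{(1-S\sigma_i)^2}>0,$$
$$E_i:=-\frac{\partial G_i}{\partial S}=\frac1{S(1-S)}+\frac{\sigma_i+\lambda(w_i-\sigma_i)(1-\sigma_i)}{(1-S\sigma_i)^2}>0.$$
The last numerator is at least $\sigma_i^2$ if $\sigma_i\le1$, and at least $\sigma_i$ otherwise.

**Step 2. The case $\lambda<1$.** For fixed $S$, the function $G_i$ decreases from $+\infty$ to $-\infty$ on $(0,1/S)$. Its root $\sigma_i(S)$ is continuous and strictly decreasing in $S$.

At $\sigma_i=1$ we have $G_i\to+\infty$ as $S\to0$. At $\sigma_i=1/n$ we have $G_i\to-\infty$ as $S\to1$. Thus $\sum_i\sigma_i(S)$ exceeds $1$ for small $S$ and is below $1$ for $S$ near $1$. It equals $1$ exactly once.

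**Step 3. The case $\lambda=1$.** Condition (3) becomes
$$(1-S\sigma_i)\,m-1+(1-S)(w_i-\sigma_i)=0.$$
Summing over $i$ gives $m(S)=n/(n-S)$. The left side decreases from $+\infty$ to $-\infty$ and the right side increases, so there is one root. Solving for $\sigma_i$ gives (1). These values are positive and sum to $1$. $\square$

### Proof of Theorem 2

If all $w_i$ equal $1/n$, then $\sigma=w$ and $S=S_1$ solve (3) for every $\lambda$. Assume from now on that the operators are asymmetric.

**Step 1. Buyers are larger than sellers.** In equilibrium, call $i$ a *buyer* if $w_i>\sigma_i$ and a *seller* if $w_i<\sigma_i$. By (3), the number $1/(1-S\sigma_i)-m$ has the sign of $w_i-\sigma_i$. Every buyer therefore has a larger $\sigma_i$ than every seller.

If $\sigma=w$, the same observation makes all $\sigma_i$ equal, which contradicts asymmetry. Since $\sum_i(w_i-\sigma_i)=0$, both buyers and sellers exist.

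**Step 2. The derivative of $S_\lambda$.** Since $D_i,E_i>0$, the system consisting of (3) and $\sigma(N)=1$ has a nonsingular Jacobian. By the implicit function theorem and uniqueness, the equilibrium is differentiable in $\lambda\in[0,1]$.

Let $L(x,y)=(x-y)/(\ln x-\ln y)$ be the logarithmic mean, with $L(y,y)=y$. It satisfies $\sqrt{xy}\le L(x,y)\le(x+y)/2$. Put $\gamma=S(1-S)\le1/4$. For $x,y\in(0,1)$, define
$$C(x,y)=\frac1{L(x,y)}-\frac{1-S}{1-Sy},\qquad D(x,y)=\frac{1-\lambda}{y}+\frac{(1-\lambda)S+\lambda(1-\gamma x)}{(1-Sy)^2}.$$
Both are positive. Let $R=C/D$. We have $D_i=D(w_i,\sigma_i)$ and $\partial G_i/\partial\lambda=-(w_i-\sigma_i)C(w_i,\sigma_i)$. Differentiating (3), dividing by $D_i$ and summing gives
$$\frac{dS_\lambda}{d\lambda}\sum_i\frac{E_i}{D_i}=-\sum_i(w_i-\sigma_i)\,R(w_i,\sigma_i).\tag{4}$$

**Step 3. Sellers react more strongly.** First,
$$R(y,y)=\frac{(1-y)/(1-Sy)}{1-\lambda+\dfrac{Sy}{(1-Sy)^2}+\dfrac{\lambda(1-S)y}{1-Sy}}$$
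is strictly decreasing in $y$, because its numerator decreases and its denominator increases. Second, $D(x,y)/D(y,y)$ lies between $1$ and $(1-\gamma x)/(1-\gamma y)$.

If $x>y$, then $C(x,y)/C(y,y)\le y/L(x,y)\le\sqrt{y/x}$. Hence
$$\frac{R(x,y)}{R(y,y)}\le\frac{\sqrt y\,(1-\gamma y)}{\sqrt x\,(1-\gamma x)}\le1,$$
since $\sqrt x\,(1-\gamma x)$ increases on $[0,1]$.

If $x<y$, then $C(x,y)/C(y,y)\ge y/L(x,y)\ge2y/(x+y)$. Hence
$$\frac{R(x,y)}{R(y,y)}\ge\frac{2y(1-\gamma y)}{(x+y)(1-\gamma x)}\ge1,$$
since $(x+y)(1-\gamma x)$ increases in $x\in[0,1]$. Both monotonicity claims use $3\gamma<1$.

For a buyer $i$ and a seller $j$, Step 1 now gives
$$R(w_i,\sigma_i)\le R(\sigma_i,\sigma_i)<R(\sigma_j,\sigma_j)\le R(w_j,\sigma_j).$$
As the net trades sum to zero, the right side of (4) is positive. $\square$

### Proof of Theorem 3

**Step 1. Welfare.** Let $T(S)=Sm(S)-\ln(1-S)$, so that $T'(S)=m(S)$. Welfare at $\lambda=1$ equals $T(S_1)$. By superadditivity, competitive welfare is at most $T(S_0)$. Since $S_0<S_1$ and $m(S)\ge m(S_1)>0$ on $[S_0,S_1]$, we get $T(S_0)<T(S_1)$.

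**Step 2. Reduction of the profit claim.** Under competition, (3) gives $m_i=1/(1-s_i)$. The profit $y_i=s_im_i$ therefore satisfies $m_i=1+y_i$ and $s_i=y_i/(1+y_i)$. Summing the identities $(1-S)b_i=s_ie^{m_i}$ yields
$$\sum_i\psi(y_i)=K,\qquad\text{where }\ \psi(t)=\frac{t}{1+t}\,(e^t+K).$$
Put $y=S_1/(n-S_1)$ and $q=(n-1)y<1$. By (1),
$$J_1=ny,\qquad n\psi(y)=K=\frac{nye^y}{1-q}.$$
We claim that
$$\sum_i\psi(t_i)<n\psi(y)\quad\text{whenever }t\ge0,\ t(N)=ny\text{ and }t\ne(y,\dots,y).\tag{5}$$
Suppose that (5) holds and that $J_0\le J_1$. Choose $t_i\ge y_i$ with $t(N)=ny$. Since $\psi$ is strictly increasing and $\sum_i\psi(y_i)=n\psi(y)$, we must have $y_i=t_i=y$ for all $i$. Then all $b_i$ are equal, a contradiction.

**Step 3. Proof of (5) for $n\ge3$.** We have
$$\psi''(t)=\frac{te^t\big((1+t)^2+2\big)-2K}{(1+t)^3}.$$
The numerator is increasing, so $\psi$ is strictly concave up to some $t^*$ and convex afterwards. As $y<1/2$, we have $(1+y)^2+2<6<2n/(1-q)$, and so $y<t^*$.

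Let $\ell$ be the tangent to $\psi$ at $y$. Then $\psi<\ell$ on $[0,t^*]\setminus\{y\}$. Direct substitution gives
$$\ell(ny)=\frac{ye^y}{1-q}\Big(n-\frac{q^2}{1+y}\Big),\qquad \psi(ny)=\frac{ye^y}{1-q}\Big(n-\frac{n\big(1-(1-q)e^q\big)}{1+ny}\Big).$$
The power series of $1-(1-q)e^q$ shows that it exceeds $q^2(1/2+q/3)$. Since $q\ge2y$,
$$n(1+y)\Big(\frac12+\frac q3\Big)\ge\frac n2+\frac{ny}2+\frac{2ny}3>1+ny.$$
Hence $\psi(ny)<\ell(ny)$. By convexity beyond $t^*$, it follows that $\psi<\ell$ on all of $[0,ny]\setminus\{y\}$. Summing over the $t_i$ proves (5).

**Step 4. Proof of (5) for $n=2$.** Write $t=(y+d,\,y-d)$, where we may assume $0<d\le y<1$. Multiply $\psi(y+d)+\psi(y-d)-2\psi(y)$ by the positive number $\tfrac12e^{-y}(1+y)\big((1+y)^2-d^2\big)$. The result is
$$y(1+y)^2(\cosh d-1)+yd^2-(1+y)\,d\,(d\cosh d-\sinh d)-\frac{2yd^2}{1-y}.$$
Since $\cosh d-1\le d^2$ and $d\cosh d\ge\sinh d$, this is at most
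$$yd^2\Big((1+y)^2+1-\frac2{1-y}\Big)<0.\qquad\square$$

### Two further lemmas

**Lemma 2.** *Suppose that, for each $i$,*
$$X_i=\sum_{M\ni i}\omega^i_M\big(V(M)-V(M\setminus\{i\})\big),$$
*where the weights are constant, non-negative and sum to $1$, and $\omega^i_{\{i\}}>0$. Put $\bar m_i=\sum_{M\ni i}\omega^i_Mm_M$. Then an equilibrium exists, and every equilibrium satisfies $\bar m_i=1+u_i$ and $u_i>0$.*

*Proof.* We have $\partial_iX_i=\bar m_i-1$ and $\partial_i^2X_i<0$, so Lemma 1 applies. By superadditivity, $u_i\ge v(\{i\})$. The choice $a_i=b_i/e$ therefore secures a positive payoff.

For existence, restrict all $a_i$ to $[\varepsilon,B]$, where $0<\varepsilon<\min_ib_i/e$. Payoffs are continuous, and quasi-concave in each operator's own choice. The restricted game thus has an equilibrium (Debreu, 1952), and in it $u_i>0$.

At $a_i=B$ we have $\bar m_i\le0$, so $\partial_iu_i<0$. At $a_i=\varepsilon$ we have $m_i=\ln(b_i/\varepsilon)$ and $m_M\ge\ln\big(b_i/(nB)\big)$ for all $M\ni i$. Since $u_i$ is bounded on $(0,B]^n$, it follows that $\partial_iu_i>0$ there if $\varepsilon$ is small. The restricted equilibrium is therefore interior. By Lemma 1, it is an equilibrium of the unrestricted game. $\square$

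**Lemma 3.** *Fix $w$, a weight $\lambda<1$ and an individually rational rule. Put $x=a/K$. Along any sequence of equilibria with $K\to0$, we have $x\to w$, $S/K\to1$ and $u_i/K\to w_i$.*

*Proof.* We have
$$\frac{V(M)}K=x(M)\Big(1+\ln\frac{w(M)}{x(M)}\Big)\le w(M).\tag{6}$$
The middle expression is strictly concave in $x(M)$, with its maximum at $x(M)=w(M)$.

By deviating to $a_i=Kw_i$, operator $i$ obtains at least $Kw_i/(1+A+K)$. Hence $X_i/K\ge w_i/(1+K)$ in equilibrium. On the other hand,
$$X(N)=(1-\lambda)\sum_iV(\{i\})+\lambda V(N)\le K.$$
Thus $X_i/K\to w_i$. Using $V(N)\le K$, we also obtain
$$(1-\lambda)\sum_i\Big(w_i-\frac{V(\{i\})}K\Big)\le K.$$
By (6), this forces $x\to w$. The remaining limits follow from $A=Kx(N)$. $\square$

### Proof of Theorem 4

Lemma 2 applies with the weights
$$\omega_M=\lambda\frac{(|M|-1)!\,(n-|M|)!}{n!}+(1-\lambda)\mathbf 1_{\{|M|=1\}},$$
so an equilibrium exists. These weights do not depend on $i$. Hence $\sum_M\omega_Ma(M)=A$ and $\sum_M\omega_Mb(M)=B$. Jensen's inequality for the logarithm gives $\sum_i\sigma_i\bar m_i\le m\le\sum_iw_i\bar m_i$. In equilibrium this reads
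$$1+\sum_i\sigma_iu_i\le m\le1+\sum_iw_iu_i.\tag{7}$$
Part (b) follows from (7) and Lemma 3. For part (a), let $\lambda=1$ and fix an equilibrium.

**Step 1. Comparing two operators.** Fix $i\ne j$. Let $t$ and $U_k$, for $k\ne i,j$, be independent and uniform on $[0,1]$. Put $M=\{k\ne i,j:t+U_k>1\}$. Given $t$, each other operator belongs to $M$ independently with probability $t$. Write $M+i$ for $M\cup\{i\}$.

The beta integral for the Shapley weights gives
$$\bar m_i=\mathbb E\big[(1-t)m_{M+i}+t\,m_{M+i+j}\big],\qquad X_i-X_j=\mathbb E\big[V(M+i)-V(M+j)\big].$$
Let $\Delta=m_{M+i}-m_{M+j}$ and $\xi=u_i-u_j$. By Lemma 2, both $\bar m_i$ and $\bar m_j$ exceed $1$, and
$$\xi=\mathbb E[(1-t)\Delta],\qquad(1+A)\,\xi=\mathbb E\big[V(M+i)-V(M+j)\big].\tag{8}$$

We use the inequality of Harris (1960): a bounded non-decreasing function and a bounded non-increasing function of independent random variables have non-positive covariance. It applies to monotone functions of $(t,M)$.

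**Step 2. Shares are ordered by efficiency.** Suppose that $b_i\ge b_j$ and $a_i\le a_j$, with at least one strict inequality. Then
$$\Delta=\ln\frac{b(M)+b_i}{b(M)+b_j}+\ln\frac{a(M)+a_j}{a(M)+a_i}$$
is positive and non-increasing in $M$. Hence $\xi\ge\tfrac12\mathbb E\Delta>0$.

Put $\tilde m=(m_{M+i}+m_{M+j})/2$ and $\tilde a=a(M)+(a_i+a_j)/2$. Since $m_{M+i+j}\le m_{M+i}+\ln2$,
$$1<\bar m_j\le\mathbb E\tilde m+\mathbb E\big[(t-\tfrac12)\Delta\big]+\tfrac12\ln2\le\mathbb E\tilde m+\tfrac12\ln2.$$
So $\mathbb E\tilde m>0$. Moreover, $\mathbb E\tilde a=A/2$ and
$$V(M+i)-V(M+j)=\tilde a\Delta-(a_j-a_i)\tilde m.$$
By (8) and Harris's inequality, $(1+A)\xi\le\tfrac A2\mathbb E\Delta\le A\xi$. This contradicts $\xi>0$. Therefore $b_i>b_j$ implies $a_i>a_j$, and $b_i=b_j$ implies $a_i=a_j$.

**Step 3. Payoffs are ordered by efficiency.** Let $\delta_b=b_i-b_j>0$, so that $\delta_a=a_i-a_j>0$. Put $\rho=b_j/b_i<1$ and $r=b_i/b(M+i)\le1$, and define
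$$P=\mathbb E\Big[\frac{1-t}{a(M+i)}\Big]\ge\frac1{2A},\qquad Q=\mathbb E[(1-t)r]\le\frac12.$$
The function $(a,b)\mapsto a\ln(b/a)$ is concave. Its tangent plane at $(a(M+i),b(M+i))$, together with (8), gives
$$(1+A)\xi\ge\delta_a\big(\mathbb E\,m_{M+i}-1\big)+\frac{\delta_b}{b_i}\,\mathbb E\big[r\,a(M+i)\big].\tag{9}$$
We need three estimates.

First, $m_{M+i+j}\le m_{M+i}+\rho r$, and Harris's inequality gives $\mathbb E[tr]\le\frac12\mathbb Er\le Q$. From $\bar m_i>1$ we get $\mathbb E\,m_{M+i}-1>-\rho Q$.

Second, by the Cauchy–Schwarz inequality,
$$P\cdot\mathbb E[r\,a(M+i)]\ge\Big(\mathbb E\sqrt{(1-t)r}\Big)^2\ge Q^2.$$

Third, $\Delta\le\delta_b/b(M+j)-\delta_a/a(M+i)$ and $b_j/b(M+j)\le r$. By (8), $\delta_aP\le\delta_bQ/b_j-\xi$.

Inserting these estimates in (9) yields
$$(1+A)\xi>-\rho Q\delta_a+\frac{\delta_bQ^2}{b_iP}\ge\frac{\rho Q}{P}\,\xi.$$
Since $\rho Q/P\le A$, we conclude that $\xi>0$.

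**Step 4. Conclusion.** By Steps 2 and 3 and asymmetry,
$$\sum_i\sigma_iu_i-\frac{u(N)}n=\frac1n\sum_{i<j}(\sigma_i-\sigma_j)(u_i-u_j)>0.$$
As $u(N)=Sm$, inequality (7) gives $m(S)>n/(n-S)$. By (1), this means $S<S_1$. $\square$

### Proof of Theorem 5

**Step 1. The rule agrees with MSE to second order.** Let $z=w-\sigma$, which lies in the hyperplane $z(N)=0$, and let $Y=\varphi-z$. Near $z=0$ we have $g(M)=z(M)+O(z(M)^2)$. Stability gives $Y(N)=0$ and $Y(M)\ge g(M)-z(M)$. Applying this to $M$ and to its complement, we find a constant $C_0$ such that
$$|Y(M)|\le C_0\,z(M)^2$$
near $z=0$, for every non-empty proper coalition $M$.

So $Y$ and its first derivatives vanish at $0$. Let $Q_i$ be the quadratic term in the Taylor expansion of $Y_i$. Rescaling $z$ shows that $\big|\sum_{i\in M}Q_i(z)\big|\le C_0z(M)^2$ on the whole hyperplane. A quadratic form bounded in this way by the square of a non-zero linear form is a multiple of that square. Hence there are constants with $Q_i=k_iz_i^2$ and
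$$k_iz_i^2+k_jz_j^2=k_{ij}(z_i+z_j)^2.$$
Because $n\ge3$, the coordinates $z_i$ and $z_j$ vary independently. Comparing coefficients gives $k_{ij}=k_i=k_j=0$. The second derivatives of $Y$ therefore vanish at $0$ as well.

**Step 2. There is at most one equilibrium.** In the variables $x=a/K$, the function $\hat X_i=X_i/K$ does not depend on $K$. It differs from its MSE counterpart by $\lambda x(N)Y_i$. By Step 1, the two have the same value and the same first and second derivatives at $x=w$.

Near $w$, use the coordinates $h=m-1=-\ln x(N)$ and $z$. The first-order conditions are
$$\frac{\partial\hat X_i}{\partial x_i}-\frac{K\hat X_i}{1+Kx(N)}=0.$$
Their left sides are continuously differentiable near $(h,z,K)=0$. By (2), they equal
$$h+\frac{\kappa_i}{w_i}z_i-Kw_i+o(|h|+|z|+|K|).$$
The linear part is invertible in $(h,z)$: multiplying by $w_i/\kappa_i$ and summing determines $h$, and then $z$. By the implicit function theorem, for small $K$ there is exactly one solution in a fixed neighborhood of $w$. It satisfies
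$$h=\mu_\lambda K+o(K),\qquad z_i=Kw_i\tau_i+o(K),\qquad\tau_i:=\frac{w_i-\mu_\lambda}{\kappa_i}.\tag{10}$$
Note that $\sum_iw_i\tau_i=0$. By Lemma 3, every equilibrium equals this solution when $K$ is small.

**Step 3. The solution is an equilibrium.** By (2) and Step 1, there is an $\varepsilon>0$ such that $\partial^2\hat X_i/\partial x_i^2<0$ whenever $\max_j|x_j-w_j|<\varepsilon$. For small $K$, Lemma 1 rules out profitable deviations with $|x_i-w_i|<\varepsilon$.

For all other deviations, (6) gives $V(\{i\})/K\le w_i-\varepsilon'$ for a fixed $\varepsilon'>0$. Stability gives $f_i\le v(N)-v(N\setminus\{i\})$. Also, $V(N)\le K$ and $V(N\setminus\{i\})/K\to1-w_i$. Uniformly over these deviations,
$$\hat X_i\le w_i-(1-\lambda)\varepsilon'+o(1).$$
The deviation payoff is at most $K\max(0,\hat X_i)$, while the payoff at the solution is $K(w_i+o(1))$. So these deviations are unprofitable for small $K$.

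**Step 4. Traveler surplus.** The expansion of $m$ follows from (10) and $S/K\to1$. The number $\mu_\lambda$ is the mean of the $w_i$ under weights proportional to $w_i/\kappa_i$. Since $1/\kappa_i$ is strictly decreasing in $w_i$, Chebyshev's sum inequality gives $\mu_\lambda<H$.

The derivation of (10) also applies to competition, with $\lambda=0$. As $A=Ke^{-h}$, traveler surplus exceeds its competitive value by $(H-\mu_\lambda)K^2+o(K^2)$.

**Step 5. Joint profit and welfare.** We have
$$J=\Pi(h)-(1-\lambda)S\sum_i\sigma_i\ln\frac{\sigma_i}{w_i},\qquad\Pi(h):=Sm=\frac{K(1+h)}{e^h+K}.$$
For $h=O(K)$, we have $\Pi'(h)=K(K-h)+O(K^3)$. The sum in $J$ equals $\frac12\sum_iz_i^2/w_i+O(|z|^3)$. By (10),
$$J=\Pi(K)-\tfrac12K^3\Lambda_\lambda+o(K^3),\qquad\Lambda_\lambda:=(1-\mu_\lambda)^2+(1-\lambda)\sum_iw_i\tau_i^2.$$
For competition this gives $\Lambda_0=\sum_iw_i(1-w_i)^2$.

Now use $0<\lambda<1$, $\tau\ne0$, $\sum_iw_i\tau_i=0$ and $w_i=\mu_\lambda+\kappa_i\tau_i$:
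$$\Lambda_\lambda>\sum_iw_i\big(1-\mu_\lambda-(1-\lambda)\tau_i\big)^2=\sum_iw_i(1-w_i+\lambda w_i\tau_i)^2\ge\Lambda_0+2\lambda\sum_i(w_i\tau_i)\,w_i(1-w_i).$$
If $\tau_i>0>\tau_j$, then $w_i>w_j$, and so
$$w_i(1-w_i)-w_j(1-w_j)=(w_i-w_j)(1-w_i-w_j)\ge0.$$
Since the $w_i\tau_i$ sum to zero, the last sum in the bound on $\Lambda_\lambda$ is non-negative. Thus $\Lambda_\lambda>\Lambda_0$, and joint profit falls by an amount of order $K^3$. Travelers gain an amount of order $K^2$, so total welfare rises. $\square$

### Proof of Theorem 6

The rule is stable by superadditivity. It is smooth and covariant, with $\varphi_2=-\varphi_1=g(\{2\})$. By Lemma 2, an equilibrium exists, and every equilibrium satisfies
$$(1-\lambda)m_1+\lambda m=1+u_1,\qquad m_2=1+u_2>1.$$

Suppose that $m_1\le m$. Then $m\le m_2$, so $u_1\le u_2$. Also $\sigma_1\ge w_1>1/2$, so $a_1>a_2$. By deviating to $a_2$, operator 1 would obtain at least
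$$\frac{a_2\ln(b_1/a_2)}{1+2a_2}>\frac{a_2m_2}{1+A}=u_2\ge u_1,$$
a contradiction. Hence $m_1>m$.

It follows that $m_1>1+u_1\ge1+s_1m_1$, while $m_2=1+s_2m_2$. In terms of the functions (3) taken at $\lambda=0$, this says that $G_1>0$ and $G_2=0$. Both functions vanish at the competitive equilibrium and decrease strictly in $S$ and in $\sigma_i$. If $S\ge S_0$, then $\sigma_1$ would be below its competitive value and $\sigma_2$ would be at most its competitive value. This is impossible, because $\sigma_1+\sigma_2=1$. $\square$

### Proof of Theorem 7

Dividing all payoffs by $1-\lambda\delta>0$ gives the game $\mathcal G(MSE,\lambda_\delta)$ with
$$\lambda_\delta=\frac{\lambda(1-\delta)}{1-\lambda\delta}=1-\frac{1-\lambda}{1-\lambda\delta}\in(0,1].$$
This weight is strictly decreasing in $\delta$ if $\lambda<1$, and it equals $1$ if $\lambda=1$. The claims follow from Theorems 1 and 2. $\square$
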